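# Serving Content with Unknown Demand and Few Placement Updates: Tight Bounds for Zipf Exponents above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the content placement model of Moharir, Ghaderi, Sanghavi and Shakkottai. It has $n$ unit-capacity servers, $\alpha n$ contents with $\alpha>1$, a fixed load below one, and Zipf demand with exponent $\beta>1$ and unknown ranking. They proved that, over a horizon $T$, a policy that first learns and then fixes its placement defers $\Omega(\min\{(nT)^{\beta/(2\beta-1)},n\})$ requests in expectation.

We determine the optimal expected number of deferred requests, up to constant factors, for policies that know the model parameters and may reload idle servers at no more than $r$ instants. The result covers every $r$ and every $T\ge1$. For a fixed ranking, the optimum is $\Theta((nT)^{\gamma_r}+Tn^{2-\beta})$, where $1/\gamma_r=\sum_{j=0}^r(1-1/\beta)^j$. For $r=1$ we also find the leading constant, except at two boundary scales of $T$. The myopic adaptive policy beats learning followed by placement by an unbounded factor exactly when $T=o(n^{2\beta-2})$, and loses by a constant factor when $T=\omega(n^{2\beta-2})$. When ranks are exchanged at random at a constant rate per content, the optimum is $\Theta(nT(1+r/T)^{-\beta}+Tn^{1/\beta})$. A policy that places content only once then defers a constant fraction of all requests.

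## I. Introduction

A content delivery system with many small servers must decide how many copies of each content to keep. Its catalog is large, a few contents attract most requests, and their identities are not known in advance. The system can observe demand for a while and then commit to a placement, or it can revise the placement as requests arrive.

Moharir, Ghaderi, Sanghavi and Shakkottai [1] compared these approaches in a loss system whose catalog size and arrival rate are proportional to the number $n$ of servers. For Zipf demand with exponent $\beta>1$, their main theorem says that every *learning-based static* policy defers

$$\Omega\big(\min\{(nT)^{1/(2-1/\beta)},\,n\}\big)$$

requests in expectation over a horizon $T=\Omega(1)$. Their adaptive policy, MYOPIC, defers $O((nT)^{1/\beta})$ requests with high probability when $T=o(n^{\beta-1})$. They state the same lower bound for continuously changing popularity.

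This lower bound has no matching upper bound in [1], and it stops growing once $T$ exceeds $n^{1-1/\beta}$. It also concerns a single change of placement, whereas MYOPIC may act after every request. It therefore does not tell us how long the advantage of adaptation lasts, or how much adaptation is needed to obtain it. We answer both questions.

### A. Contributions

All results assume $\beta>1$, a fixed load below one, a catalog larger than $n$ by a constant factor, $T\ge1$, and initially idle servers. They concern the expected number of deferred requests. Policies may know the parameters but not the ranking.

**Fixed popularity.** We prove matching bounds for every horizon and every number $r$ of placement updates, with constants independent of both (Theorem 1). The case $r=1$ removes the cap $n$ from the bound of [1] and adds a term that dominates on long horizons. For $r=1$ we obtain the exact leading constant in three regimes (Theorem 2).

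**The value of adaptation.** MYOPIC is order-optimal on all horizons. Its advantage over learning-based static policies is unbounded exactly when $T=o(n^{2\beta-2})$, and it is reversed when $T=\omega(n^{2\beta-2})$. For $T=O(n^{\beta-1})$, $\Theta(\log\log n)$ updates are necessary and sufficient to match its order (Theorem 3 and Corollary 1).

**Changing popularity.** Under the Continuous Change Model we raise the lower bound for learning-based static policies to $\Omega(nT)$, and again give matching bounds for all $r$. In this model, choosing update times from the observations reduces the number of updates needed for order-optimality by a polynomial factor (Theorem 4 and Corollary 2).

### B. Organization and Basic Notations

Section II defines the model and Section III states the results. Section IV proves them, and Section V discusses earlier work.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the fixed model parameters and on accuracy parameters fixed within a proof, but never on $n$, $T$ or $r$. Inequalities are asserted for all sufficiently large $n$. We write $f\asymp g$ for $cg\le f\le Cg$, and $f\sim g$ for $f/g\to1$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and *w.h.p.* means with probability $1-o(1)$. We put $\ell=\lceil\log^2n\rceil$.

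## II. Setting and Model

We use the model of [1] and add a budget on updates.

### A. Server and Storage Model

There are $n$ servers and $m=\alpha n$ contents, with $\alpha>1$ fixed. A server holds one content and serves at most one request at a time. At time $0$ all servers are idle.

### B. Service Model

A request is served if some idle server holds its content. Otherwise it is *deferred* and occupies none of the servers. Service is non-preemptive, and service times are independent exponential variables with mean $1$. Let $D$ be the number of requests deferred in $[0,T]$, where $T=T(n)\ge1$.

### C. Content Request Model

Fix $\rho\in(0,1)$ and $\beta>1$. Requests for the different ranks $i=1,\dots,m$ form independent Poisson processes with rates

$$\lambda_i=\rho np_i,\qquad p_i=i^{-\beta}/Z_m,\qquad Z_m=\sum_{j\le m}j^{-\beta}.$$

The content of rank $i$ at time $t$ is $\pi_t(i)$, and $\pi_0$ is a uniformly random bijection. Our upper bounds also hold for each fixed $\pi_0$. The *mass* of a set of contents is the sum of the corresponding $p_i$.

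### D. Time Scales of Change in Arrival Process

**Block Change Model.** The ranking $\pi_t=\pi$ is constant on $[0,T]$.

**Continuous Change Model.** Each content, at a fixed rate $\nu>0$, swaps ranks with another content chosen uniformly. Equivalently, the unordered pairs of ranks swap according to independent Poisson processes of rate $2\nu/(m-1)$. Each rank, and each content, takes part in swaps at rate $2\nu$.

### E. Policies with a Budget of Updates

A policy observes departures and the contents requested, including those of deferred requests. It may randomize and may know $n,\alpha,\rho,\beta,\nu,T$. Its initial placement is arbitrary but independent of the ranking.

An *update* is an instant at which the policy reloads any set of idle servers. An update at an arrival instant takes effect after that request has been served or deferred.

Let $D_r$ be the infimum of $\mathbb ED$ over policies with at most $r$ updates in $(0,T]$, where $0\le r\le\infty$. Update times may depend on the observations. Let $D_r^{\rm sch}\ge D_r$ be the same infimum over *scheduled* policies, whose update times are deterministic.

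The learning-based static policies of [1] make one update and treat all unseen contents alike. Our one-update policy for the Block Change Model has this form and works from any initial placement. Thus our results on $D_1$ also describe the optimum over their class.

## III. Main Results and Discussion

Write

$$N=\rho nT,\qquad \theta=1-\frac1\beta,\qquad \gamma_r=\frac1{1+\theta+\dots+\theta^r}.$$

Here $N$ is the expected number of requests. We have $\gamma_0=1$, $\gamma_1=1/(2-1/\beta)$ and $\gamma_\infty=1/\beta$.

### A. Separating Learning from Content Placement

**Theorem 1.** *Under the Block Change Model with $\beta>1$, uniformly in $T\ge1$ and $0\le r\le\infty$,*

$$D_r\asymp D_r^{\rm sch}\asymp N^{\gamma_r}+Nn^{1-\beta}.$$

The first term is the cost of discovering the popular contents in $r$ rounds. The second arises because the catalog does not fit on the servers. For $r=1$, the theorem shows that the bound of [1] is tight when $T=O(n^\theta)$, and improves it by an unbounded factor when $T=\omega(n^\theta)$.

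For one update we can say more. With $\zeta$ the Riemann zeta function, define

$$A=\frac{\Gamma(\theta)}{\beta\,\zeta(\beta)^{1/\beta}},\qquad \Lambda(\kappa)=\Big(1+\frac1\theta\Big)(\theta\kappa A)^{\gamma_1}.$$

**Theorem 2.** *Under the Block Change Model with $\beta>1$ and $T\ge1$, the following hold for $D_1$, and also for $D_1^{\rm sch}$.*

*(a) If $T=o(n^\theta)$, then $D_1\sim\Lambda(1)N^{\gamma_1}$.*

*(b) If $T=\omega(n^\theta)$ and $T=o(n^{2\beta-2})$, then $D_1\sim\Lambda\big(1-\frac{1-\rho}{\alpha}\big)N^{\gamma_1}$.*

*(c) If $T=\omega(n^{2\beta-2})$, then*

$$D_1\sim\frac{(1-\rho)^{1-\beta}-\alpha^{1-\beta}}{(\beta-1)\zeta(\beta)}\,Nn^{1-\beta}.$$

*The lower bound in (c) holds even for policies that know the ranking and update without limit.*

The regimes differ in the use of the roughly $(1-\rho)n$ spare servers. In (a), the unseen contents that matter need many copies each, so guessing them gains nothing to first order. In (b), one copy suffices, and random guesses cover a fraction $(1-\rho)/\alpha$ of the unseen demand. In (c), learning is cheap enough to fill the spare servers almost optimally.

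### B. Comparison with Myopic Placement

MYOPIC [1] acts after each request for a content $x$, whether served or deferred. If there are idle servers and none holds $x$, it reloads one of them with $x$. It chooses one whose content is also on another idle server, if possible. Otherwise it chooses the one whose content was requested least recently. Contents never requested count as oldest. Let $D_{\rm MY}$ be its expected number of deferred requests.

**Theorem 3.** *Under the Block Change Model with $\beta>1$, uniformly in $T\ge1$,*

$$D_{\rm MY}\asymp N^{1/\beta}+Nn^{1-\beta}.$$

*If $T=\omega(n^{2\beta-2})$, then $D_{\rm MY}\ge(1+c)D_1$ for a constant $c>0$.*

**Corollary 1.** *In the same setting:*

*(i) $D_1/D_{\rm MY}\to\infty$ if and only if $T=o(n^{2\beta-2})$.*

*(ii) If $T=O(n^{\beta-1})$, then $D_r=O(D_{\rm MY})$ if and only if*

$$r\ge\frac{\log\log n}{\log(1/\theta)}-O(1).$$

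*Proof.* By Theorems 1 and 3, the ratio in (i) diverges exactly when $Nn^{1-\beta}=o(N^{\gamma_1})$, that is, when $N=o(n^{2\beta-1})$. In (ii) we have $Nn^{1-\beta}=O(N^{1/\beta})$ and $\log N\asymp\log n$. Since $\gamma_r-1/\beta=\theta^{r+1}\gamma_r$, the condition becomes $\theta^r\log n=O(1)$. ∎

### C. Continuously Changing Popularity

**Theorem 4.** *Under the Continuous Change Model with $\beta>1$, put $u=1+r/T$. Uniformly in $T\ge1$ and $0\le r\le\infty$,*

$$D_r\asymp T\big(nu^{-\beta}+n^{1/\beta}\big),\qquad D_r^{\rm sch}\asymp T\big(nu^{-1}+n^{1/\beta}\big).$$

**Corollary 2.** *In the same setting, every learning-based static policy defers $\Theta(nT)$ requests in expectation. The optimal order $Tn^{1/\beta}$ is attainable exactly when $r/T=\Omega(n^{(\beta-1)/\beta^2})$. For scheduled policies it is attainable exactly when $r/T=\Omega(n^{(\beta-1)/\beta})$.*

For example, take $\beta=2$ and $T=1$. With a fixed ranking, one, two and three updates give orders $n^{2/3}$, $n^{4/7}$ and $n^{8/15}$. Under continuous change, one update gives order $n$, compared with the lower bound $n^{2/3}$ in [1]. Reaching order $n^{1/2}$ then takes order $n^{1/4}$ updates, or order $n^{1/2}$ if their times are fixed beforehand.

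## IV. Proofs of Main Results

### A. Common Estimates

Let $G(k)=\sum_{i>k}p_i$, interpolated linearly between integers. This function is decreasing and convex. Comparison with integrals gives

$$\sum_i\min(1,xp_i)\le Cx^{1/\beta}\quad(x>0),\qquad G(k)\asymp k^{1-\beta}\quad(1\le k\le n),\tag{1}$$

$$G(xn)\sim\frac{x^{1-\beta}-\alpha^{1-\beta}}{(\beta-1)\zeta(\beta)}\,n^{1-\beta}\quad\text{for fixed }x\in(0,\alpha).\tag{2}$$

Put $\mu(s)=\sum_ip_ie^{-sp_i}$ and $\mu_2(s)=\sum_ip_i^2e^{-sp_i}$. Both $ye^{-y}$ and $y^2e^{-y}$ are at most $\min(1,y)$, so (1) gives

$$\mu(s)\le Cs^{-\theta},\qquad\mu_2(s)\le Cs^{-1-\theta}.\tag{3}$$

The function $f(x)=x^{-\beta}e^{-x^{-\beta}}$ is bounded and unimodal, with integral $\Gamma(\theta)/\beta$. With $v=(s/Z_m)^{1/\beta}$, we have $s\mu(s)=\sum_{i\le m}f(i/v)=v\int_0^{m/v}f+O(1)$. This yields the classical estimates [2], [3]

$$\mu(s)\ge cs^{-\theta}\quad(1\le s\le n^\beta),\qquad \mu(s)\sim As^{-\theta}\quad(s\to\infty,\ s=o(n^\beta)).\tag{4}$$

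For bounded $s$, the first estimate follows from the term $i=1$.

We also use four standard facts.

**(F1)** Let $Y$ be Poisson, or a sum of independent indicators, with mean $y$. For fixed $\epsilon>0$, Chernoff's bounds show that the events $Y>(1+\epsilon)y+\ell$ and $y>(1+\epsilon)Y+\ell$ have negligible probability, uniformly in $y$. The same holds with $\ell/2$ in place of $\ell$.

**(F2)** For a predictable set of ranks, the expected number of requests equals the expected time integral of its total rate. Here the history includes the ranking. Likewise, the expected number of departures equals the expected total busy time. In particular, a given group of $d$ servers accepts at most $d(1+t)$ requests in conditional expectation during a period of length $t$.

**(F3)** Give every request a service time, even if it is deferred. Let $B_i(t)$ count the rank-$i$ requests that would be in service at time $t$ if all were accepted. These variables are independent and Poisson with means at most $\lambda_i$. Under any policy they bound the numbers actually in service, a comparison also used in [1].

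Consequently, at least $(1-\rho)n/2$ servers are idle throughout any given interval of polynomial length, except with negligible probability. Indeed, $\sum_iB_i(t)\ge(1+\rho)n/2-1$ has probability at most $e^{-cn}$ at each fixed time. The sum increases only at arrivals, and by (F2) the expected number of arrivals that find it so large is negligible.

**(F4)** Put $k_0=n\min\{(1-\rho)/4,(\alpha-1)/2\}$. By (1), we can fix $c_0\in(0,1)$ such that $s_*=c_0n^\beta$ satisfies $\sum_i\min(1,s_*p_i)\le k_0/2$. In the Block Change Model, consider a given interval with $s\le s_*$ expected requests. By (F1), except with negligible probability, at most $\min\{k_0,\,Cs^{1/\beta}+\ell\}$ distinct contents are requested in it.

In Sections IV-B to IV-D we measure time by $s=\rho nt$, so that the horizon is $N$. Let $\Phi(s)$ be the mass of the contents held by no idle server. Let $M(s)\le\Phi(s)$ be the mass of those held by no server. Both are evaluated after any update at $s$. By (F2),

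$$\mathbb ED=\int_0^N\mathbb E\Phi(s)\,ds.\tag{5}$$

### B. Proof of Theorem 1

The proof has four steps.

1. Almost all requests before the first update are deferred (Lemma 1).
2. A policy can locate unseen demand no better than by guessing (Lemma 2).
3. One update can serve nearly all demand for the contents already seen (Lemma 3).
4. A grid with $r+1$ intervals turns these estimates into matching bounds.

**Lemma 1.** *Let $V(s)$ be the number of requests served by time $s$ before the first update takes effect. Then $\mathbb EV(s)\le Cs(1/s+1/n)^\theta$.*

*Proof.* Put $t=s/(\rho n)$. The content of rank $i$ initially has $n/m<1$ copies in expectation. By (F2) and (1),

$$\mathbb EV(s)\le\sum_i\min(sp_i,1+t)\le Cs^{1/\beta}(1+t)^\theta.$$

This is the stated bound. ∎

**Lemma 2.** *Fix $s\ge1$, an integer $J\le m$ and $\xi>0$. Let $W$ be a set of contents determined by the policy's randomness and its observations up to time $s$. Let $q$ be the fraction of the contents unseen at time $s$ that belong to $W$, with $q=0$ if all have been seen. With probability at least $1-C\xi^{-2}s^{-1/\beta}$,*

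$$\sum_{i\le J:\ \pi(i)\notin W}p_i\ \ge\ (1-q)\mu(s)-G(J)-\xi s^{-\theta}.$$

*Proof.* Let $U$ be the set of unseen ranks, and put

$$P=\sum_{i\in U,\,i\le J}p_i,\qquad Y=\sum_{i\in U,\,i\le J}p_i\mathbf 1\{\pi(i)\notin W\}.$$

Condition on the arrivals of every rank up to $s$, their service times, the policy's randomness, and $\pi(i)$ for all $i\notin U$. This determines $U$, $W$ and $q$. The restriction of $\pi$ to $U$ remains a uniform bijection onto the unseen contents.

The indicators in $Y$ therefore have conditional mean $1-q$ and nonpositive covariances. Hence $Y$ has conditional mean $(1-q)P$ and conditional variance at most $\sum_{i\in U}p_i^2$.

The events $i\in U$ are independent, so $\operatorname{Var}P\le\mu_2(s)$. It follows that

$$\mathbb E\big(Y-(1-q)\mathbb EP\big)^2\le2\mu_2(s)\le Cs^{-1-\theta}.$$

Now apply Chebyshev's inequality and use $\mathbb EP\ge\mu(s)-G(J)$. ∎

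**The rule PLACE.** Fix constants $b$ and $\epsilon$ with

$$\frac{\beta^2}{2\beta-1}<b<\beta,\qquad 0<\epsilon\le\frac{1-\rho}{20},$$

and put $k=\lfloor(1-\rho-10\epsilon)n\rfloor$. Note that $k>k_0$. At time $s$, let $X_x$ be the number of requests so far for content $x$, and set

$$\hat\lambda_x=\frac{\rho n}{s}\big((1+\epsilon)X_x+\ell\big).$$

Call $x$ *heavy* if $X_x\ge sn^{-b}$. Assign targets $d_x$ as follows.

- A heavy content has $d_x=\lceil(1+\epsilon)\hat\lambda_x\rceil+\ell+1$.
- Any other content among the $k$ most requested, with ties broken uniformly, has $d_x=1$.
- The remaining contents have $d_x=0$.

PLACE reloads idle servers so that each $x$ is on at least $d_x$ servers, counting busy ones. If this is impossible, it does nothing.

**Lemma 3.** *Suppose PLACE is applied at a deterministic time $s\ge n^{1/(2\beta)}$, after arbitrary earlier actions, and no update occurs in $(s,s']$ for a deterministic $s'$. Uniformly in $s'$,*

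$$\mathbb E\Phi(s')\le o(n^{1-\beta})+\begin{cases}\mu(s)&\text{(i) if }s\le s_*,\\ (1-k/m+o(1))\,\mu(s)&\text{(ii) if }s=\omega(n)\text{ and }s=o(n^\beta),\\ G((1-2\epsilon)k)&\text{(iii) if }s=\omega(n^\beta).\end{cases}$$

*The error term in (i) is also uniform in $s$.*

*Proof.* Index the contents by rank. Events of negligible probability can be discarded, since $\Phi\le1$. By (F1) we may assume that $\hat\lambda_i\ge\lambda_i$ for all $i$ and that $\sum_iX_i\le(1+\epsilon)s$.

*Feasibility.* By Markov's inequality, rank $i$ is heavy with probability at most $p_i\min(s,n^b)$. By (1) and (F1), we may assume that at most $C\min(s,n^b)^{1/\beta}$ contents are heavy. Their targets sum to at most

$$(1+\epsilon)^3\rho n+C\min(s,n^b)^{1/\beta}\Big(\frac{n\ell}{s}+\ell\Big)\le(\rho+5\epsilon)n,$$

because $n\ell s^{-\theta}+\ell n^{b/\beta}=o(n)$. Thus $\sum_id_i\le(1-5\epsilon)n$.

Choose a constant $L$ with $G(L)\le\epsilon$. By (F1) and (F3), we may assume that all ranks $i\le L$ are heavy and satisfy $B_i(s)\le d_i$. We may also assume that $\sum_{i>L}B_i(s)\le2\epsilon n$. Then $\sum_i\max(d_i,B_i(s))\le n$, so the targets can be met without reloading a busy server.

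*Seen contents with a positive target.* Rank $i$ can be unavailable at $s'$ only if $B_i(s')\ge d_i$. For a heavy content this forces $B_i(s')>(1+\epsilon)\lambda_i+\ell$, which has negligible probability.

A seen content that is not heavy satisfies $p_i\le(2+\ell)X_i/s\le y$, where $y=2\ell n^{-b}$. Since $\mathbb P(B_i(s')\ge1)\le\lambda_i$, such contents with $d_i=1$ contribute at most

$$\sum_{i:\,p_i\le y}p_i\lambda_i\le ny\sum_i\min(p_i,y)\le Cny^{2-1/\beta}=o(n^{1-\beta}).$$

The last step uses $b(2-1/\beta)>\beta$.

*The remaining contents.* In case (i), (F4) puts all seen contents among the top $k$. Only the unseen contents remain, and their expected mass is $\mu(s)$.

In cases (ii) and (iii), an unseen content with $d_i=1$ can be blocked only by a request arriving after $s$. By independence of increments, these contents contribute at most

$$\sum_ip_ie^{-sp_i}\lambda_i=\rho n\mu_2(s)\le C(n/s)s^{-\theta}.$$

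This is $o(\mu(s))$ in (ii) and $o(n^{1-\beta})$ in (iii). It remains to bound the mass outside the top $k$.

In (ii), only $o(n)$ contents are seen, by (F4). Each unseen content then lies outside the top $k$ with conditional probability $(m-k)/(m-o(n))$. This proves (ii).

In (iii), put $\tau=s((1-\epsilon)k)^{-\beta}/Z_m$, which tends to infinity. A rank $i>(1-\epsilon/2)k$ has $sp_i\le(1-c)\tau$, so $\mathbb P(X_i\ge\tau)=o(1)$ uniformly over these ranks. By (F1), we may assume that fewer than $\epsilon k/2$ of them reach $\tau$. Then every content with $X_i\ge\tau$ is in the top $k$.

A rank $i\le(1-2\epsilon)k$ has $sp_i\ge(1+c)\tau$, so $\mathbb P(X_i<\tau)\le e^{-c'sp_i}$ for a constant $c'>0$. The expected mass of such ranks outside the top $k$ is therefore at most $\mu(c's)=o(n^{1-\beta})$. All other ranks together have mass $G((1-2\epsilon)k)+O(n^{-\beta})$. ∎

*Proof of Theorem 1: lower bound.* We always have $M(s)\ge G(n)\ge cn^{1-\beta}$. Hence $\mathbb ED\ge cNn^{1-\beta}$.

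For $1\le s\le s_*$, apply Lemma 2 with $J=m$ and with $W$ the stored set. By (F4), $q\le n/(m-k_0)\le2/(\alpha+1)<1$ except with negligible probability. Taking $\xi$ to be a small constant and using (4), we obtain $c_1>0$ with

$$\mathbb P\big(M(s)<c_1s^{-\theta}\big)\le Cs^{-1/\beta}.\tag{6}$$

After decreasing $c_1$, this also holds for $s>s_*$, because then $G(n)\ge cs^{-\theta}$. Integrating over $[N/2,N]$ gives $\mathbb ED\ge cN^{1/\beta}$ for every policy. This settles $r=\infty$.

For finite $r$, define

$$h=N^{\gamma_r},\qquad s_1=h,\qquad s_{j+1}=hs_j^\theta.\tag{7}$$

Then $s_{r+1}=N$ and $s_{j+1}/s_j=h^{\theta^j}$. If $h^{\theta^r}<2$, then $N^{1/\beta}=h^{1-\theta^{r+1}}\ge h/2$, and we are done.

Otherwise $s_{j+1}\ge2s_j$ for $1\le j\le r$. By (6), with probability at least $1-Ch^{-1/\beta}$, we have $M(s_j)\ge c_1s_j^{-\theta}$ for all these $j$. Let $S$ be the first update time, with $S=N$ if there is none. By (F2),

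$$\mathbb ED\ge\mathbb E\Big[\min(S,h)+\int_h^NM(s)\,ds\Big]-\mathbb EV(h).$$

On every sample path, one of the $r+1$ intervals $(0,s_1],(s_1,s_2],\dots,(s_r,s_{r+1}]$ contains no update. If it is the first, the bracket is at least $h$. If it is $(s_j,s_{j+1}]$, then $M$ is constant there, and on the event above the bracket is at least $c_1s_j^{-\theta}s_{j+1}/2=c_1h/2$.

Since $h\ge(\rho n)^{1/\beta}$, that event has probability $1-o(1)$, and Lemma 1 gives $\mathbb EV(h)=o(h)$. Both estimates are uniform in $r$ and $T$. Hence $\mathbb ED\ge ch$.

*Upper bound.* The case $r=0$ is trivial. Suppose $r\ge1$. If $N\ge n^{2\beta-1}$, apply PLACE once, at $s_*$. By Lemma 3(i), the cost is at most $s_*+CNn^{1-\beta}=O(Nn^{1-\beta})$.

Now let $N<n^{2\beta-1}$, and put $r_*=\lceil\log\log N/\log(1/\theta)\rceil$. Since $N^{\gamma_{r_*}}\le eN^{1/\beta}$, we may assume $r\le r_*$. With the grid (7), set

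$$\sigma_j=2^{-(r+1-j)}s_j,\qquad1\le j\le r+1.$$

These times increase to $\sigma_{r+1}=N$. Also $\sigma_1\ge n^{1/(2\beta)}$, since $2^r$ is at most a fixed power of $\log n$.

Apply PLACE at the times $\min(\sigma_j,s_*)$ for $1\le j\le r$. Throughout $(\sigma_j,\sigma_{j+1}]$, the latest update time lies in $[\min(\sigma_j,s_*),s_*]$. Lemma 3(i), (3) and (5) give

$$\mathbb ED\le\sigma_1+C\sum_{j=1}^r\sigma_{j+1}\sigma_j^{-\theta}+CNn^{1-\beta}.$$

Finally, $\sigma_1\le h$ and $\sigma_{j+1}\sigma_j^{-\theta}=2^\theta h\,2^{-(r-j)/\beta}$. The sum is therefore at most $Ch$. ∎

### C. Proof of Theorem 2

The upper bounds come from optimizing the time at which PLACE is used. For the lower bounds in (a) and (b), we round the update time to a finite grid and apply Lemma 2. Part (c) follows from a count of idle servers.

Let $h=N^{\gamma_1}$, so that $Nh^{-\theta}=h$ and $h=o(N)$. In (a) we have $h=o(n)$, and we put $\kappa=1$. In (b) we have $h=\omega(n)$ and $h=o(n^\beta)$, and we put $\kappa=1-(1-\rho)/\alpha$. In both cases $Nn^{1-\beta}=o(h)$. Differentiation gives

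$$\min_{s>0}\big(s+\kappa ANs^{-\theta}\big)=\Lambda(\kappa)h,\tag{8}$$

with the minimum attained at $s=(\theta\kappa AN)^{\gamma_1}$.

*Upper bounds.* In (a) and (b), apply PLACE at this minimizer and use (4) with Lemma 3(i) or (ii). In (c), apply it at a time $s$ with $s=\omega(n^\beta)$ and $s=o(Nn^{1-\beta})$, and use Lemma 3(iii) with (2). In each case, count all earlier requests as deferred, and let $\epsilon\to0$ after $n\to\infty$.

*Lower bounds in (a) and (b).* Fix a large integer $L$ and let $g$ range over $\{jh/L:1\le j\le L^2\}$. Let $S$ be the update time as above. The event $E_g=\{g-h/L<S\le g\}$ is determined at time $g$, and on it the placement is frozen after $g$. Let $D^{>g}$ count the deferrals after $g$. We claim that

$$\mathbb E\big[D^{>g}\mathbf 1_{E_g}\big]\ge\kappa ANg^{-\theta}\,\mathbb P(E_g)-o(h).\tag{9}$$

In case (a), fix a large integer $d$. Let $W$ be the set of contents with more than $d$ copies at time $g$, and let $J=\lceil dg^{1/\beta}\rceil$. Then $|W|\le n/d$, so $q\le1/d$ w.h.p. by (F4). By Lemma 2, (1) and (4), w.h.p. the contents of rank at most $J$ outside $W$ have mass at least

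$$\big(A-Cd^{-1}-Cd^{1-\beta}-o(1)\big)g^{-\theta},$$

where $C$ does not depend on $d$. Their conditional expected number of later requests is $N-g$ times their mass. They occupy at most $dJ$ servers. On $E_g$, the conditional expected number of these requests that are served is thus at most

$$dJ(1+T)=O(h^{1/\beta}N/n)=O(h^2/n)=o(h).$$

Letting $d\to\infty$ after $n\to\infty$ proves (9).

In case (b), fix a small $\eta>0$, and let $W$ be the set of all contents stored at time $g$. If $|W|\le(1-\rho+\eta)n$, then (F4), Lemma 2 and (4) give $M(g)\ge(\kappa-\eta-o(1))Ag^{-\theta}$, outside an event of probability $o(1)$. On $E_g$, every later request for these unstored contents is deferred.

If instead $|W|>(1-\rho+\eta)n$, choose a constant $J$ with $G(J)\le\eta/2$. The top $J$ ranks occupy at most $(\rho-\eta)n+J$ servers. Since $T\to\infty$, on $E_g$ their conditional expected number of later deferrals is at least

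$$(1-\eta/2)(N-g)-\big((\rho-\eta)n+J\big)(1+T)\ge(\eta/2-o(1))nT=\omega(h).$$

Combining the two possibilities and letting $\eta\to0$ proves (9).

Now Lemma 1 and (9) give

$$\mathbb ED\ge\mathbb E\Big[\min(S,Lh)+\sum_g\kappa ANg^{-\theta}\mathbf 1_{E_g}\Big]-o(h).$$

On $E_g$, the bracket is at least $(\Lambda(\kappa)-1/L)h$ by (8). If no $E_g$ occurs, it equals $Lh$. Letting $L\to\infty$ proves the lower bounds.

*Lower bound in (c).* Consider any policy, even one that knows $\pi$. Let $F(s)$ be the number of idle servers, and put $\bar F=N^{-1}\int_0^N\mathbb EF(s)\,ds$. At most $F(s)$ contents are available, so $\Phi(s)\ge G(F(s))$. By (F2), the expected number of departures is $(n-\bar F)T$. It is also at least $N-\mathbb ED-n$. With Jensen's inequality we obtain

$$\mathbb ED\ge NG(\bar F),\qquad\bar F\le(1-\rho)n+\frac{\mathbb ED+n}{T}.\tag{10}$$

We may assume that $\mathbb ED\le NG((1-\rho)n)=o(N)$. Then $\bar F\le(1-\rho+o(1))n$, and (2) completes the proof. ∎

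### D. Proof of Theorem 3

We first apply the retention argument of [1, Theorem 3] to a sliding window. This gives the upper bound. It also shows that MYOPIC keeps linearly many unpopular contents, which gives the comparison with $D_1$.

**Lemma 4.** *Fix $s>0$ and put $w=\min(s,s_*)$. Except with negligible probability, uniformly in $s$, MYOPIC has an idle copy at time $s$ of every content requested in $(s-w,s]$.*

*Proof.* By (F3) and (F4), we may assume that more than $k_0$ servers are idle throughout the window, and that at most $k_0$ contents are requested in it. After each request for $x$, MYOPIC then has an idle copy of $x$.

The last idle copy of $x$ can be overwritten only when all idle servers hold distinct contents. One of those contents has not been requested in the window, so it is older than $x$. Hence $x$ is not the content overwritten. ∎

*Proof of Theorem 3.* Lemma 4 gives $\mathbb E\Phi(s)\le\mu(\min(s,s_*))+o(n^{1-\beta})$. Integrating and using (3) proves the upper bound. The matching lower bound is Theorem 1 with $r=\infty$.

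Now let $T=\omega(n^{2\beta-2})$ and $n'=\lceil(1+\alpha)n/2\rceil$. Let $Y(s)$ be the number of ranks $i>n'$ that have an idle copy. For $s\ge s_*$, Lemma 4 gives

$$\mathbb EY(s)\ge(m-n')(1-e^{-s_*p_m})-o(1)\ge cn.$$

At most $n$ ranks are available, so at least $Y(s)$ of the ranks $1,\dots,n$ are unavailable. Exchanging $Y(s)$ of them for the available ranks beyond $n'$ would increase the available mass by at least $Y(s)(p_n-p_{n'})$. Therefore

$$\Phi(s)\ge G(F(s))+cn^{-\beta}Y(s).$$

It follows that $D_{\rm MY}\ge NG(\bar F)+c(N-s_*)n^{1-\beta}$. The upper bound just proved and (10) give $\bar F\le(1-\rho+o(1))n$. Since $s_*=o(N)$, Theorem 2(c) and (2) yield $D_{\rm MY}\ge(1+c)D_1$. ∎

### E. Proof of Theorem 4

We return to the original time scale. The proof has four steps.

1. Unobserved swaps cost $\Omega(Tn^{1/\beta})$ under every policy (Lemma 5).
2. Swaps of popular ranks cause losses until the next update (Lemma 6).
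3. One update protects every content that has been observed briefly at its current rank (Lemma 7).
4. Periodic updates, supplemented by updates triggered by deferrals, match the lower bounds.

Let $W_t$ be the set of stored contents. By (F2),

$$\mathbb ED\ge\mathbb E\int_0^T\sum_i\lambda_i\mathbf 1\{\pi_t(i)\notin W_t\}\,dt.\tag{11}$$

**Lemma 5.** *Every policy has $\mathbb ED\ge cTn^{1/\beta}$.*

*Proof.* Put $K=\lceil n^{1/\beta}\rceil$, so that $\lambda_i\le1$ for $i>K$. Choose a constant $w\in(0,1/2]$ with $\alpha e^{-(4\nu+2)w}>1$. Fix $t\ge w$ and $i>K$. For each $j>K$ with $j\ne i$, define two events on the window $(t-w,t]$.

- $E_j$: ranks $i$ and $j$ receive no request and take part in no swap.
- $E_j'$: they receive no request, swap once with each other, and take part in no other swap.

We have $\mathbb P(E_j)\ge e^{-(4\nu+2)w}$. Inserting a swap of $i$ and $j$ into an outcome in $E_j$ changes no observation up to time $t$, so it leaves $W_t$ unchanged. The number of such swaps in the window is Poisson with mean $z=2\nu w/(m-1)$, independently of all other random inputs. Thus

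$$\mathbb P\big(E_j',\ \pi_t(i)\notin W_t\big)=z\,\mathbb P\big(E_j,\ \pi_{t-w}(j)\notin W_t\big).$$

The events $E_j'$ are disjoint, and $\pi_{t-w}(j)\in W_t$ for at most $n$ values of $j$. Summing over $j$ gives

$$\mathbb P(\pi_t(i)\notin W_t)\ge z\big((m-K-1)e^{-(4\nu+2)w}-n\big)\ge c.$$

By (11) and (1), $\mathbb ED\ge c(T-w)nG(K)\ge cTn^{1/\beta}$. ∎

**Lemma 6.** *For finite $r$, $D_r\ge cTnu^{-\beta}$ and $D_r^{\rm sch}\ge cTn/u$.*

*Proof.* Take an integer $1\le K\le(m-n)/2$. Divide $(0,T]$ into $Q$ equal slots, open on the left, of length $\Delta\le1/K$. Call a slot *bad* if some content stored nowhere at its start takes a rank $i\le K$ during its first half, and keeps that rank until its end. A bad slot without an update contributes at least $\lambda_K\Delta/2$ to the integral in (11).

Swaps involving the top $K$ ranks occur at rate at most $2\nu K$. Until the first such swap in the slot, at least $(m-n)/2$ initially unstored contents lie outside these ranks. Swaps between those contents and the top $K$ have total rate at least $cK$. Hence, with probability at least $cK\Delta e^{-\nu K\Delta}$, the first swap involving the top $K$ is of this kind and occurs in the first half. The affected rank then remains undisturbed with probability at least $e^{-2\nu}$. Each slot is therefore bad with probability at least $c_2K\Delta$, where $c_2>0$ depends only on $\alpha$ and $\nu$.

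For a general policy, take $K=\lceil2u/c_2\rceil$ and $Q=\lceil KT\rceil$. If $K>(m-n)/2$, then $u\ge cn$ and Lemma 5 suffices. Otherwise, the expected number of bad slots without an update is at least $c_2KT-r\ge c_2KT/2$. Since $\Delta\ge1/(2K)$, we get $\mathbb ED\ge cT\lambda_K\ge cTnu^{-\beta}$.

For a scheduled policy, take $K=1$ and $Q=\lceil2uT\rceil$. A deterministic set of at least $Q/2$ slots has no update. Thus $\mathbb ED\ge cQ\lambda_1\Delta^2\ge cTn/u$. ∎

**The rule REFRESH.** Divide $[0,T]$ into $\lfloor T\rfloor$ equal *frames*, whose length lies in $[1,2)$. Only observations from the current frame are used. Put $K_0=\lceil30/(1-\rho)\rceil$. For an integer $K$ with $K_0\le K\le n^\theta$, set

$$\Delta=1/K,\qquad\delta=n^{-1+1/(2\beta^2)}.$$

Note that $\delta\le\Delta$. At time $t$, consider each content $x$ already requested in the frame. Let $a_x$ be the time since its last request, and let $Y_x$ count its requests in $[t-\delta,t]$. Put

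$$\hat\lambda_x=\frac{2Y_x}{\delta}+\frac{2\ell}{\max(a_x,\delta)}.$$

REFRESH loads each such $x$ on $\lceil2\hat\lambda_x\Delta\rceil+\ell$ idle servers. If too few servers are idle, it does nothing.

Fix a frame. Call a Poisson process of rate $\lambda$ *regular* if every subinterval $I$ of the frame contains between $\lambda|I|/2-\ell$ and $2\lambda|I|+\ell$ of its points. For $\lambda=O(n)$, regularity fails with negligible probability. To see this, apply (F1) with $\ell/2$ to all intervals with endpoints on a grid of mesh $1/n$. Rounding the endpoints of any other interval changes its mean by $O(1)$.

Let $\mathcal G$ be the event that the infinite-server bound in (F3) leaves at least $(1-\rho)n/2$ servers idle throughout the frame, and that the following $O(n)$ processes are regular:

- the requests for each rank;
- the requests for all ranks greater than $j$, for each $0\le j<m$;
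- the swaps involving some rank at most $j$, for each $j$;
- the swaps involving each content.

The complement of $\mathcal G$ has negligible probability. By the Cauchy–Schwarz inequality, it contributes $o(1)$ to the expected number of deferrals in the frame.

A *tenure* of a rank is a maximal subinterval of the frame during which that rank is held by one content. It becomes *mature* once it has lasted for time $\delta$ and has received a request.

**Lemma 7.** *Suppose REFRESH is applied at times $\Delta,2\Delta,\dots$ after the start of the frame, and possibly at additional times. On $\mathcal G$, every application is feasible. Moreover, a tenure has no deferred request after the first update at which it is mature.*

*Proof.* Consider a subinterval of length at most $a$, where $\delta\le a\le2$, and put $j=\lceil(na)^{1/\beta}\rceil$. Each swap brings at most one new content into the top $j$ ranks. By regularity and (1), the number of distinct contents requested in the subinterval is at most

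$$j+(4\nu ja+\ell)+(2nG(j)a+\ell)\le C(na)^{1/\beta}.$$

Grouping the values $\max(a_x,\delta)$ dyadically gives

$$\sum_x\frac1{\max(a_x,\delta)}\le C\sum_{v\ge0}\frac{(n2^v\delta)^{1/\beta}}{2^v\delta}\le Cn(n\delta)^{-\theta}=o(n/\ell).$$

Also $\sum_xY_x\le3n\delta$. Hence $\sum_x\hat\lambda_x\le7n$. REFRESH therefore needs at most $14n\Delta+C\ell n^{1/\beta}\le(1-\rho)n/2$ servers, and is feasible.

Suppose an update finds a mature tenure of rank $i$, held by content $x$. If $a_x\le\delta$, regularity gives $Y_x\ge\lambda_i\delta/2-\ell$. If $a_x>\delta$, the last request for $x$ lies within the tenure. Rank $i$ has then had no request for time $a_x$, so $\lambda_ia_x/2\le\ell$. In both cases $\hat\lambda_x\ge\lambda_i$.

The next update, or the end of the frame, comes within time $\Delta$. Until then the tenure receives at most $2\lambda_i\Delta+\ell$ requests, and the newly loaded servers suffice for all of them. The tenure stays mature, so the argument repeats at every later update. ∎

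*Proof of Theorem 4.* Lemmas 5 and 6 give the lower bounds.

Under any policy as in Lemma 7, on $\mathcal G$, a tenure can lose only its first request and those in the following $\delta+\Delta\le2\Delta$ time units. Given the swaps, the expected number of such requests in a tenure of rank $i$ is at most $\min(1,2\lambda_i)+2\lambda_i\Delta$. Each rank has at most $1+4\nu$ tenures per frame in expectation. By (1), the expected number of deferrals on $\mathcal G$ from ranks greater than $j$ is at most

$$C\big(n^{1/\beta}+nG(j)/K\big)\quad\text{per frame}.\tag{12}$$

*Scheduled updates.* Use only the periodic updates, of which there are at most $2K$ per frame. Taking $j=0$ in (12) gives

$$\mathbb ED\le CT(n^{1/\beta}+n/K).$$

Choose $K=\lfloor\min\{r/(2T),n^\theta\}\rfloor$. If this is less than $K_0$, then $u=O(1)$, and the trivial bound $\mathbb ED\le nT$ suffices.

*Triggered updates.* Now let $K_0\le K\le n^{\theta/\beta}$ and put $H=\lceil4nK^{-\beta-1}\rceil$. Then $H\ge4\lambda_K\Delta$ and $H\ge n^{1/\beta^2}$. In particular, $n\delta+\ell^2=o(H)$.

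In addition to the periodic updates, apply REFRESH as soon as some content has been deferred $H$ times since the last update or the start of the frame. Allow at most $8C_1K$ of these triggered updates per frame, where $C_1=\lceil16\nu+3\rceil$.

Let $\mathcal H$ be the event that ranks $1,\dots,K$ together have at most $C_1K$ tenures in the frame. Their number of tenures is at most $K$ plus twice a Poisson variable of mean at most $4\nu K$. Chernoff's bound gives $\mathbb P(\mathcal H^c)\le e^{-K}$. Swaps are independent of the total number of requests, so $\mathcal H^c$ contributes at most $2ne^{-K}\le CnK^{-\beta}$ expected deferrals.

On $\mathcal G\cap\mathcal H$, first consider the policy without the cap on triggered updates. A tenure receives at most $2n\delta+\ell+1\le H$ requests up to the time it matures. It then suffers at most $H$ deferrals up to the next update, and none afterwards, by Lemma 7. Ranks $1,\dots,K$ therefore suffer at most

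$$2HC_1K\le CnK^{-\beta}\tag{13}$$

deferrals in the frame.

Each triggered update ends a period of length at most $\Delta$ in which some content $x$ was deferred $H$ times. By regularity, $x$ has at most $2\ell$ tenures in that period. Those of rank greater than $K$ receive at most $2\lambda_K\Delta+2\ell^2\le3H/4$ requests in the period. Thus at least $H/4$ of the $H$ deferrals are counted in (13). The periods are disjoint, so there are at most $8C_1K$ triggered updates. The capped and uncapped policies consequently agree on $\mathcal G\cap\mathcal H$.

Combining (13), (12) with $j=K$, and the contributions of $\mathcal G^c$ and $\mathcal H^c$, we obtain

$$\mathbb ED\le CT(n^{1/\beta}+nK^{-\beta}).$$

The policy makes at most $(2+8C_1)KT$ updates on every sample path. Choose

$$K=\Big\lfloor\min\Big\{\frac{r}{(2+8C_1)T},\,n^{\theta/\beta}\Big\}\Big\rfloor.$$

If this is less than $K_0$, then again $u=O(1)$ and the trivial bound suffices. ∎

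## V. Related Work

The closest work is [1]. It introduced the model and MYOPIC, identified the trade-off between learning time and unseen demand, and noted that limited storage forces a loss rate of order at least $n^{2-\beta}$. We are not aware of a later sharpening of its bounds. Replication with known demand is studied in [4]–[6]. Leconte, Lelarge and Massoulié [7] use a mean-field approximation to design adaptive schemes that create replicas in response to losses. Our triggered policy shares this idea, but groups its changes to meet a hard budget.

For a single cache, Jelenković [8] showed that LRU is worse than the best static placement by a constant factor under power-law demand. The second part of Theorem 3 is a many-server counterpart. More recent work gives regret bounds under unknown demand [9], regret bounds when updates are restricted to prescribed times [10], and distribution-dependent competitive ratios [11]. In those models, serving a request does not occupy the stored copy.

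The asymptotics of unseen mass belong to classical occupancy theory [2], [3]. The grid (7) adapts the grids used for bandits with few switches or batches [12]–[14], and for $\beta=2$ our exponents coincide with the minimax exponents there. Looking for a grid interval without an update also follows that literature, in particular [14]. Here, concentration of the unseen mass gives a lower bound for adaptive update times whose constant does not deteriorate with $r$.

## VI. Conclusions

For Zipf demand with $\beta>1$ and fixed load below one, we have determined the order of the expected loss for every horizon $T\ge1$ and every budget of updates. With a fixed ranking, $O(\log\log n)$ updates suffice for order-optimality, and one update is asymptotically optimal when $T=\omega(n^{2\beta-2})$. Under continuous change, order-optimality requires polynomially many updates per unit time, and fewer when their times may depend on the observations.

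We have not treated $\beta\le1$ or costs proportional to the amount of data moved. Leading constants remain open under continuous change and, outside the long-horizon regime, for $r\ge2$. For $r=1$ and a fixed ranking, they remain open at the scales $T\asymp n^\theta$ and $T\asymp n^{2\beta-2}$.
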